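# A Short Proof of the Existence and Boundedness of Kuhn-Tucker Multipliers in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorems of Li and Zhang on Kuhn-Tucker multipliers for multiobjective problems with inequality constraints and an arbitrary set constraint. Suppose that, at a locally weak efficient solution, the data are locally Lipschitz and have bounded upper semiregular convexificators. The multiplier set relative to a closed convex subcone of the contingent cone is then nonempty and bounded exactly when the subcone contains a direction of Mangasarian-Fromovitz type. For subcones of the adjacent cone, one convexificator may fail to be semiregular. The proof reduces all the assertions to one inequality with one real parameter. When the qualification holds, it also gives a formula for the largest possible sum of the constraint multipliers.

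**Keywords** Upper convexificators · Support functions · Constraint qualifications · Kuhn-Tucker multipliers · Nonsmooth multiobjective optimization

## 1 Introduction and Preliminaries

At a local minimizer of a smooth program, the Kuhn-Tucker multipliers form a nonempty bounded set precisely when the Mangasarian-Fromovitz qualification holds. This theorem of Gauvin (Ref. [1]) was carried over to locally Lipschitz programs by Nguyen, Strodiot and Mifflin (Ref. [2]). Pomerol (Ref. [3]) related boundedness of the multipliers to the Slater condition of convex programming and obtained extensions to Banach spaces. Further qualifications are due to Jourani (Ref. [4]), and vector problems are treated in Refs. [5, 6]. For smooth data, a short penalty proof of the existence of multipliers is given in Ref. [7].

Li and Zhang (Ref. [8]) proved a version of Gauvin's theorem for multiobjective problems in terms of upper convexificators (Refs. [9, 10]). These sets can be smaller than the Clarke subdifferential and need be given only at the solution, so the penalty argument, which uses derivatives at nearby points, is not available. The proof in Ref. [8], which is the simplest one known to us for this theorem, has three separate parts:

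- Existence comes from a separation argument, followed by the exclusion of vanishing objective multipliers and a normalization.
- Boundedness comes from a hypothetical divergent sequence of multipliers and the extraction of convergent subsequences.
- The converse comes from a second separation argument and the construction of a ray of multipliers.

Here we keep track of a single number, the sum $r$ of the constraint multipliers. One separation step shows that a given $r\ge 0$ occurs if and only if $\varphi+r\psi\ge0$ on the cone under consideration, where $\varphi$ and $\psi$ are two support functions. We obtain existence by writing down a value of $r$ that works, boundedness by evaluating the inequality at a point, and the converse by increasing $r$. No sequence of multipliers, normalization, or second separation is needed. Theorems 2.1 and 3.1 below contain the equally numbered theorems of Ref. [8], and they identify the largest value of $r$.

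The ingredients are classical, and our contribution is their arrangement. The estimate along tangent directions in part (a) is that of Ref. [8]. The choice of $r$ as an infimum imitates the one-dimensional extension step of the Hahn-Banach theorem. The bound in part (b) is the familiar Slater-point bound on dual variables (see Ref. [11]). For a smooth scalar problem without a set constraint, our formula for the largest $r$ is an instance of linear programming duality, which, as we recall it, is also the tool of Ref. [1].

We now fix the notation. Inequalities $\leqq$ and $<$ between vectors are componentwise, and $|\beta|=\sum_j\beta_j$ for $\beta\in\mathbb R^q_+$. For a nonempty set $C\subseteq\mathbb R^n$, we write $\operatorname{co}C$ for its convex hull and put

$$
C^-=\{v\mid \langle\xi,v\rangle\le0\ \ \forall\xi\in C\},\qquad
C^s=\{v\mid \langle\xi,v\rangle<0\ \ \forall\xi\in C\},\qquad
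\sigma_C(v)=\sup_{\xi\in C}\langle\xi,v\rangle .
$$

The support function $\sigma_C$ is sublinear, and it is finite if $C$ is bounded. Cones contain the origin. The contingent and adjacent cones to $S$ at $x$ are

$$
\begin{aligned}
T(S,x)&=\{w\mid \exists\, t_k\downarrow0,\ \exists\, w_k\to w \text{ with } x+t_kw_k\in S\},\\
A(S,x)&=\{w\mid \forall\, t_k\downarrow0,\ \exists\, w_k\to w \text{ with } x+t_kw_k\in S\}.
\end{aligned}
$$

If $h:\mathbb R^n\to\overline{\mathbb R}$ is finite at $x$, its Dini derivatives $h^-(x;w)$ and $h^+(x;w)$ are the lower and upper limits of $t^{-1}[h(x+tw)-h(x)]$ as $t\downarrow0$.

**Definition 1.1** (Refs. [9, 10]) A closed set $\partial^*h(x)\subseteq\mathbb R^n$ is an *upper convexificator* of $h$ at $x$ if $h^-(x;w)\le\sigma_{\partial^*h(x)}(w)$ for all $w$. It is *upper semiregular* if the same inequality holds with $h^+$ in place of $h^-$.

Taking $w=0$ shows that an upper convexificator is nonempty. We use only the following textbook facts (Ref. [12], Theorems 3.3, 17.2, 13.1 and 14.1).

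- **(F1)** If $C_1,\dots,C_m\subseteq\mathbb R^n$ are nonempty and compact, then $\operatorname{co}\bigcup_lC_l$ is compact. It is the union of the sets $\sum_l\lambda_l\operatorname{co}C_l$ over all $\lambda\in\mathbb R^m_+$ with $|\lambda|=1$.
- **(F2)** A nonempty closed convex set $C$ contains $0$ if and only if $\sigma_C\ge0$ on $\mathbb R^n$.
- **(F3)** If $K$ is a closed convex cone, then $(K^-)^-=K$. Thus $\sigma_{K^-}$ equals $0$ on $K$ and $+\infty$ elsewhere.

## 2 Existence and Boundedness

Let $S\subseteq\mathbb R^n$ be arbitrary, and let $f_i,g_j:\mathbb R^n\to\overline{\mathbb R}$ for $i\in I=\{1,\dots,p\}$ and $j\in J=\{1,\dots,q\}$. The problem is

$$
\text{(MPIS)}\qquad \text{Min } f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g(x)=(g_1(x),\dots,g_q(x))\leqq0,\quad x\in S .
$$

A feasible point $x$ is a *locally weak efficient solution* if it has a neighborhood containing no feasible $y$ with $f(y)<f(x)$. We adopt the convention of Ref. [8] that all the inequality constraints are binding at $x$.

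Suppose that upper convexificators $\partial^*f_i(x)$ and $\partial^*g_j(x)$ are given. The two constraint qualifications of Ref. [8] ask for a vector $v$ such that, respectively,

$$
\text{(CQ1)}\quad v\in T(S,x)\cap\Big(\bigcup_{j\in J}\partial^*g_j(x)\Big)^s,\qquad\qquad
\text{(CQ2)}\quad v\in A(S,x)\cap\Big(\bigcup_{j\in J}\partial^*g_j(x)\Big)^s .
$$

For a closed convex cone $K$, the multiplier set $\Lambda(K,x)$ consists of all $(\alpha,\beta)\in\mathbb R^p_+\times\mathbb R^q_+$ with $|\alpha|=1$ and

$$
0\in\sum_{i\in I}\alpha_i\operatorname{co}\partial^*f_i(x)+\sum_{j\in J}\beta_j\operatorname{co}\partial^*g_j(x)+K^- .
$$

We put

$$
F=\operatorname{co}\bigcup_{i\in I}\partial^*f_i(x),\qquad G=\operatorname{co}\bigcup_{j\in J}\partial^*g_j(x),\qquad \varphi=\sigma_F,\qquad\psi=\sigma_G,
$$

and, with $\inf\emptyset=+\infty$,

$$
W=\{w\in K\mid\psi(w)\le-1\},\qquad \rho=\inf_{w\in W}\varphi(w).
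$$

**Theorem 2.1** *Let $x$ be a feasible point of (MPIS) at which all $f_i$ and $g_j$ have bounded upper convexificators. Let $K\subseteq T(S,x)$ be a closed convex cone.*

*(a) Suppose that $x$ is a locally weak efficient solution, that all $f_i$ and $g_j$ are locally Lipschitz at $x$, and that their convexificators are upper semiregular. If $K$ contains a vector satisfying (CQ1), then $\Lambda(K,x)$ is nonempty and has an element with $|\beta|=\rho$.*

*(b) If $K$ contains a vector satisfying (CQ1), then $\Lambda(K,x)$ is bounded, and each of its elements satisfies $|\beta|\le\rho<+\infty$.*

*(c) If $\Lambda(K,x)$ is nonempty and bounded, then $K$ contains a vector satisfying (CQ1).*

*Proof* For every $r\ge0$,

$$
\exists\,(\alpha,\beta)\in\Lambda(K,x)\text{ with }|\beta|=r
\iff 0\in F+rG+K^-
\iff \varphi+r\psi\ge0\text{ on }K. \tag{1}
$$

The first equivalence is (F1), applied to $F$ and to $G$. The second is (F2). Indeed, $F+rG+K^-$ is convex, it is closed because $F+rG$ is compact, and by (F3) its support function is $\varphi+r\psi$ on $K$ and $+\infty$ elsewhere.

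Since the convexificators are compact, a vector $v\in K$ satisfies (CQ1) exactly when $\psi(v)<0$. By homogeneity, such a vector exists exactly when $W\neq\emptyset$.

(a) We first check that $\varphi\ge0$ on $W$. Suppose that $w\in W$ and $\varphi(w)<0$. Choose $t_k\downarrow0$ and $w_k\to w$ with $y_k:=x+t_kw_k\in S$. If $h$ is any of the functions $f_i,g_j$, semiregularity gives

$$
\limsup_{k\to\infty}\ t_k^{-1}[h(x+t_kw)-h(x)]\le\max\{\varphi(w),\psi(w)\}<0. \tag{2}
$$

The Lipschitz property gives $h(y_k)-h(x+t_kw)=o(t_k)$, so $h(y_k)<h(x)$ for large $k$. Thus $y_k$ is eventually feasible with $f(y_k)<f(x)$, which is impossible because $y_k\to x$. As $W\ne\emptyset$, we conclude that $0\le\rho<+\infty$.

Now fix $u\in K$ and a number $t>|\psi(u)|$. For every $w\in W$, we have $u+tw\in K$ and $\psi(u+tw)\le\psi(u)-t<0$. Hence $(u+tw)/(t-\psi(u))\in W$, and so

$$
(t-\psi(u))\,\rho\le\varphi(u+tw)\le\varphi(u)+t\varphi(w).
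$$

Taking the infimum over $w\in W$ and cancelling $t\rho$ gives $\varphi(u)+\rho\psi(u)\ge0$. By (1), some element of $\Lambda(K,x)$ has $|\beta|=\rho$.

(b) Let $(\alpha,\beta)\in\Lambda(K,x)$. By (1), $|\beta|\le-|\beta|\,\psi(w)\le\varphi(w)$ for every $w\in W$. Therefore $|\beta|\le\rho$. Also $\rho<+\infty$ because $W\neq\emptyset$, and $|\alpha|=1$ by definition.

(c) If no vector of $K$ satisfies (CQ1), then $\psi\ge0$ on $K$. The last condition in (1) then remains true when $r$ is increased, so $\Lambda(K,x)$ is either empty or unbounded. $\square$

Under the hypotheses of (a), parts (a) and (b) together give

$$
\max_{(\alpha,\beta)\in\Lambda(K,x)}\ \sum_{j\in J}\beta_j=\inf\{\varphi(w)\mid w\in K,\ \psi(w)\le-1\}. \tag{3}
$$

The next example shows that the infimum in (3) need not be attained. This is why the proof of (a) works with all of $W$ and not with an optimal direction.

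**Example 2.1** Let $p=q=1$, $S=K=\mathbb R^2$, and

$$
f(y)=y_1-y_2+\sqrt{y_1^2+y_2^2},\qquad g(y)=-y_1 .
$$

The point $x=0$ is a solution, since $f(y)\ge y_1\ge0$ at every feasible $y$. Take for $\partial^*f(0)$ the closed disk of radius $1$ centered at $(1,-1)$, and let $\partial^*g(0)=\{(-1,0)\}$. Both are upper semiregular convexificators, with $\varphi=f$ and $\psi=g$.

On $W=\{w\mid w_1\ge1\}$ we have $\varphi>1$, while $\varphi(1,s)\to1$ as $s\to+\infty$. So $\rho=1$, and the infimum is not attained. The disk contains $(\beta,0)$ only for $\beta=1$. Hence $\Lambda(K,0)=\{(1,1)\}$, in agreement with (3).

## 3 Existence and Boundedness under (CQ2)

For a direction in the adjacent cone, the step sizes $t_k$ can be prescribed. This freedom compensates for one convexificator that is not semiregular.

**Theorem 3.1** *Let $x$ be a feasible point of (MPIS) at which all $f_i$ and $g_j$ have bounded upper convexificators. Let $K\subseteq A(S,x)$ be a closed convex cone.*

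*(a) Suppose that $x$ is a locally weak efficient solution, that all $f_i$ and $g_j$ are locally Lipschitz at $x$, and that at most one of the $p+q$ convexificators fails to be upper semiregular. If $K$ contains a vector satisfying (CQ2), then $\Lambda(K,x)$ is nonempty and has an element with $|\beta|=\rho$.*

*(b) If $K$ contains a vector satisfying (CQ2), then $\Lambda(K,x)$ is bounded, and each of its elements satisfies $|\beta|\le\rho<+\infty$.*

*(c) If $\Lambda(K,x)$ is nonempty and bounded, then $K$ contains a vector satisfying (CQ2).*

*Proof* Since $K\subseteq A(S,x)\subseteq T(S,x)$, the conditions (CQ1) and (CQ2) coincide for vectors of $K$. So (b) and (c) are contained in Theorem 2.1.

In the proof of Theorem 2.1(a), semiregularity was used only to obtain (2). Let $h_0$ be the function with the exceptional convexificator, or any of the functions if there is no exception. Given $w\in W$ with $\varphi(w)<0$, first choose $t_k\downarrow0$ along which the difference quotients of $h_0$ converge to $h_0^-(x;w)$. Then use $w\in A(S,x)$ to choose $w_k\to w$ with $x+t_kw_k\in S$. Now (2) holds for $h_0$ by the definition of an upper convexificator, and for the other functions by semiregularity. The rest of the proof is unchanged. $\square$

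We close by locating the role of the hypotheses. Local efficiency, the Lipschitz property, semiregularity and the tangency of $K$ served only to show that $\varphi\ge0$ on $W$. That inequality also holds whenever $\rho>-\infty$, because $W$ is stable under multiplication by scalars $t\ge1$. The remaining arguments therefore show that, for bounded upper convexificators and any closed convex cone $K$, the set $\Lambda(K,x)$ is nonempty and bounded if and only if $\rho$ is finite, in which case (3) holds. The qualification excludes $\rho=+\infty$, and the other hypotheses of part (a) exclude $\rho=-\infty$. Examples 2.1 and 3.1 of Ref. [8] concern the second possibility: there semiregularity is dropped and $\rho=-\infty$.

## References

1. Gauvin, J.: A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. Math. Program. **12**, 136–138 (1977)
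2. Nguyen, V.H., Strodiot, J.-J., Mifflin, R.: On conditions to have bounded multipliers in locally Lipschitz programming. Math. Program. **18**, 100–106 (1980)
3. Pomerol, J.-Ch.: The boundedness of the Lagrange multipliers set and duality in mathematical programming. Z. Oper. Res. **25**, 191–204 (1981)
4. Jourani, A.: Constraint qualifications and Lagrange multipliers in nondifferentiable programming problems. J. Optim. Theory Appl. **81**, 533–548 (1994)
5. Dutta, J., Lalitha, C.S.: Bounded sets of KKT multipliers in vector optimization. J. Glob. Optim. **36**, 425–437 (2006)
6. Durea, M., Dutta, J., Tammer, Chr.: Bounded sets of Lagrange multipliers for vector optimization problems in infinite dimension. J. Math. Anal. Appl. **348**, 589–606 (2008)
7. Haeser, G., dos Santos, D.O.: A simple proof of existence of Lagrange multipliers. arXiv:2402.05335 (2024)
8. Li, X.F., Zhang, J.Z.: Existence and boundedness of the Kuhn-Tucker multipliers in nonsmooth multiobjective optimization. J. Optim. Theory Appl. **145**, 373–386 (2010)
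9. Jeyakumar, V., Luc, D.T.: Nonsmooth calculus, minimality, and monotonicity of convexificators. J. Optim. Theory Appl. **101**, 599–621 (1999)
10. Dutta, J., Chandra, S.: Convexificators, generalized convexity, and optimality conditions. J. Optim. Theory Appl. **113**, 41–64 (2002)
11. Nedić, A., Ozdaglar, A.: Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim. **19**, 1757–1780 (2009)
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
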